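\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\title{Helly Numbers for Prox-Regular Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hare and Planiden proved parametric prox-regularity of finite weighted sums of prox-regular functions under a constraint qualification, and of finite weighted maxima under a $\mathcal C^1$ assumption. They asked about infinite families. We make neither assumption, and determine when prox-regularity can be tested on subfamilies of bounded size.

Let $\omega$ be continuous, strictly increasing and unbounded. A lower semicontinuous function on an open subset of $\R^n$ is $\omega$-prox-regular if it satisfies the prox-regularity inequality throughout that set, with constant $\omega(|v|)$ for each subgradient $v$. Suppose that $\int^\infty t/\omega(t)\,dt=\infty$. We prove that the supremum of any family is $\omega$-prox-regular once all maxima of at most $n+1$ members are. The same holds for convex combinations of a finite family, or of a countable family with a common lower bound. The integral condition is exact for $n\geq2$. If it fails, there are arbitrarily large finite families of extended-real-valued functions whose proper subfamilies pass both tests, but whose sum and maximum are not even prox-regular. The number $n+1$ is optimal for sums, and for maxima when $n\geq2$ and $\omega(t)/t$ is unbounded at infinity. For intersections of closed sets with reach at least $R$, the optimal number is $n$.
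\end{abstract}

\section{Introduction}
Much of the usefulness of convex functions comes from their stability under sums and suprema of any size. Prox-regular functions \cite{PR96} share many local properties of convex functions, but not this one. Their calculus has therefore been built on additional hypotheses.

Poliquin and Rockafellar \cite{PR10} proved a sum rule under a constraint qualification on horizon subgradients. Hare and Planiden \cite{HP} treated the weights as parameters, using the parametric prox-regularity (para-prox-regularity) of Levy, Poliquin and Rockafellar \cite{LPR}. They considered finite weighted sums under the constraint qualification \cite[Theorem 5.7]{HP} and finite weighted maxima of $\mathcal C^1$ prox-regular functions \cite[Theorem 5.11]{HP}. Their first open question concerns infinite families.

Without a qualification condition, prox-regularity of the individual members is not enough. We ask whether prox-regularity of all \emph{small subfamilies} is enough, and call the least sufficient size the Helly number. Some uniformity is needed for infinite families, so we work with the inequality
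$$f(x')\geq f(x)+\langle v,x'-x\rangle-\frac{\omega(|v|)}{2}|x'-x|^2,\qquad v\in\partial f(x),$$
for a fixed continuous, strictly increasing, unbounded function $\omega$. Inequalities of this type go back to the $\varphi$-convex functions of Degiovanni, Marino and Tosques \cite{DMT}. Linear growth of $\omega$ corresponds to primal-lower-nice functions \cite{Pol} and to sets of positive reach \cite{Fed}.

The answer depends on whether
\begin{equation}\label{N}
\int_1^\infty\frac{t}{\omega(t)}\,dt=\infty.
\end{equation}
This is Nagumo's condition from the theory of boundary value problems \cite{Nag}. Under \eqref{N}, subfamilies of size $n+1$ suffice in $\R^n$, for both sums and maxima, with no loss in $\omega$. If \eqref{N} fails and $n\geq2$, no finite size suffices for extended-real-valued functions. Thus the Helly numbers in dimension $n\geq2$ equal $n+1$ for $\omega(t)=t^2\log(2+t)$, and are infinite for $\omega(t)=t^2\log^2(2+t)$.

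The closest earlier results are of three kinds. Besides \cite{PR10,HP}, there are preservation theorems for sets under qualification conditions, such as those of Adly, Nacry and Thibault \cite{ANT}. Without qualification, Federer \cite[Theorem 5.16]{Fed} showed that $A\cap B$ inherits positive reach from $A$, $B$ and $A\cup B$, and Rmoutil and Zaj\'{\i}\v{c}ek \cite{RZ} recently extended this to Hilbert spaces. For convex functions, reduction of a supremum to $n+1$ members by Helly's theorem is classical \cite{Lev}. To our knowledge no such reduction was known for prox-regularity, even for sets of positive reach. Our hypothesis differs in kind from a constraint qualification, so our theorem complements the sum rule of \cite{PR10} and does not contain it.

Section \ref{s:prelim} collects definitions. Section \ref{s:ex} gives examples that bound the Helly numbers from below. Section \ref{s:level} contains two topological lemmas, which Section \ref{s:main} uses to prove the upper bounds and to obtain para-prox-regularity for infinite families. Section \ref{s:sharp} constructs the counterexample when \eqref{N} fails, and Section \ref{s:open} lists what remains open.

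\section{Preliminaries}\label{s:prelim}
All functions take values in $\R\cup\{\infty\}$ and are lower semicontinuous (lsc). They may be identically $\infty$. Regular, proximal and general subgradients are as in \cite{RW}, and $\partial f$ denotes the general subdifferential. In weighted sums, $0\cdot\infty=0$.

\begin{df}\cite{LPR}
An lsc function $f(x,\lambda)$ is \textbf{para-prox-regular} at $(\bar x,\bar\lambda)$ for $\bar v\in\partial_xf(\bar x,\bar\lambda)$, with parameters $\epsilon>0$ and $r\geq0$, if
$$f(x',\lambda)\geq f(x,\lambda)+\langle v,x'-x\rangle-\frac r2|x'-x|^2$$
whenever $v\in\partial_xf(x,\lambda)$ and $x,x',\lambda,v,f(x,\lambda)$ are within $\epsilon$ of $\bar x,\bar x,\bar\lambda,\bar v,f(\bar x,\bar\lambda)$, respectively. If $\lambda$ is confined to a set $\Lambda$, we add the words ``relative to $\Lambda$''. With no parameter $\lambda$, this is \textbf{prox-regularity} at $\bar x$ for $\bar v$.
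\end{df}

\begin{df}
A \textbf{modulus} is a continuous, strictly increasing, unbounded function $\omega:[0,\infty)\to[0,\infty)$. An lsc function $f$ on an open set $U\subseteq\R^n$ is \textbf{$\omega$-prox-regular} on $U$ if
\begin{equation}\label{om}
f(x')\geq f(x)+\langle v,x'-x\rangle-\frac{\omega(|v|)}2|x'-x|^2
\end{equation}
for all $x,x'\in U$ and $v\in\partial f(x)$.
\end{df}

It is enough to check \eqref{om} for proximal subgradients, since every general subgradient is an $f$-attentive limit of proximal ones \cite[Corollary 8.47]{RW}. If $f$ is $\omega$-prox-regular and $c>0$, then $cf$ has modulus $c\,\omega(\cdot/c)$. The function $f-\langle v,\cdot\rangle$ has modulus $\omega(\cdot+|v|)$, which satisfies \eqref{N} whenever $\omega$ does.

A closed set $A$ has \emph{reach at least $R$} if every point at distance less than $R$ from $A$ has a unique nearest point in $A$. This is equivalent to $\omega$-prox-regularity of the indicator function of $A$ on $\R^n$, with $\omega(t)=t/R$ \cite{Fed,PRT}. Such a set meets each closed ball of radius less than $R$ in an empty or contractible set \cite[Remark 4.15]{Fed}. (Move each point straight to the centre of the ball and project the path onto $A$.)

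\begin{df}
Fix $n$ and $\omega$. The \textbf{Helly number for maxima} is the least $k$ with the following property. For every open $U\subseteq\R^n$ and every finite family of lsc functions on $U$, if all maxima of at most $k$ members are $\omega$-prox-regular, then so is the maximum of the family. The \textbf{Helly number for sums} is defined in the same way, with all convex combinations in place of maxima. If there is no such $k$, the number is infinite.
\end{df}

The following standard limiting argument will take us from finite to infinite families.

\begin{lem}\label{l:dir}
The supremum $h$ of an upward directed family $(h_\alpha)$ of $\omega$-prox-regular functions on $U$ is $\omega$-prox-regular.
\end{lem}
\noindent\textbf{Proof:} Let $v$ be a proximal subgradient of $h$ at $x$, and put $q=\frac r2|\cdot-x|^2-\langle v,\cdot\rangle$. Choose $r$ and a closed ball $X\subset U$ about $x$ so that $x$ is the only minimizer of $h+q$ on $X$. Let $y_\alpha$ minimize $h_\alpha+q$ on $X$, and let $\ell=\sup_\alpha\min_X(h_\alpha+q)$. The nonempty compact sets $\{y\in X:h_\alpha(y)+q(y)\leq\ell\}$ decrease to $\{y\in X:h(y)+q(y)\leq\ell\}$. Hence $\ell=h(x)+q(x)$, $y_\alpha\to x$ and $h_\alpha(y_\alpha)\to h(x)$. Eventually $v-r(y_\alpha-x)\in\partial h_\alpha(y_\alpha)$, and \eqref{om} for $h_\alpha$ passes to the limit.\qed

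\section{Examples}\label{s:ex}
We begin with lower bounds. In the first two examples, $a_0,\ldots,a_n$ are the vertices of a simplex in $\R^n$ with barycentre $0$. Any convex combination of at most $n$ of them lies on the boundary of the simplex.

\begin{ex}\label{e:sum}
For every $n\geq1$ and every modulus, the Helly number for sums is at least $n+1$.
\end{ex}
\noindent\textbf{Proof:} Fix $t>0$ and let $r=\omega(t)$. Scale the simplex so that its boundary is at distance at least $2t$ from $0$. Define
$$\phi(x)=\begin{cases}-\frac r2|x|^2,&|x|\leq t/r,\\ -t|x|+\frac{t^2}{2r},&|x|>t/r,\end{cases}\qquad f_i(x)=\langle a_i,x\rangle+\phi(x).$$
A convex combination of at most $n$ of the $f_i$ has an $r$-Lipschitz gradient of norm at least $t$. It is therefore $\omega$-prox-regular on $\R^n$. The average of all the $f_i$ is $\phi$, which violates \eqref{om} at $x=v=0$ because $r>\omega(0)$.\qed

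\begin{ex}\label{e:max}
If $n\geq2$ and $\omega(t)/t$ is unbounded as $t\to\infty$, the Helly number for maxima is at least $n+1$.
\end{ex}
\noindent\textbf{Proof:} Let $U$ be the open unit ball. Choose $k>0$ with $2\pi/k<\min\{1,2/\omega(1)\}$, and set
$$\Phi(x)=(e^{kx_1}\cos kx_2-1,\ e^{kx_1}\sin kx_2,\ x_3,\ldots,x_n),\qquad f_i=L\langle a_i,\Phi\rangle.$$
The Jacobian of $\Phi$ is uniformly invertible on $U$. So there are $c,C>0$, independent of $L>0$, such that any maximum of at most $n$ of the $f_i$ has only subgradients of norm at least $cL$, and becomes convex on $U$ after adding $\frac{CL}2|x|^2$. Such a maximum is $\omega$-prox-regular if $\omega(cL)\geq CL$, which holds for arbitrarily large $L$.

The maximum $f$ of all the $f_i$ vanishes at $0$ and at $x'=(2\pi/k)v$, where $v$ is the second unit vector. For large $L$ we have $f(x)\geq|x|$ near $0$, so $v\in\partial f(0)$. Then \eqref{om} would give $|x'|\geq2/\omega(1)$, which is false.\qed

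\begin{ex}\label{e:set}
For $n\geq2$ there are $n$ closed sets in $\R^n$ such that every intersection of at most $n-1$ of them has positive reach, but the intersection of all of them does not.
\end{ex}
\noindent\textbf{Proof:} Take $b_1,\ldots,b_n\in\R^{n-1}$ with sum zero, any $n-1$ of them linearly independent. Let $\phi$ be a compactly supported $\mathcal C^2$ function equal to $t^5\sin(1/t)$ near $0$, and put $A_i=\{(y,t):\langle b_i,y\rangle\leq\phi(t)\}$.

An intersection of at most $n-1$ of these sets is the image of a convex polyhedron under a map $(y,t)\mapsto(y+\phi(t)b,t)$. This map is bi-Lipschitz with a Lipschitz derivative, so it preserves positive reach \cite[Theorem 4.19]{Fed}. The full intersection contains $(0,t)$ when $\phi(t)\geq0$, and contains no point $(y,t)$ with $\phi(t)<0$. It thus meets every small ball about the origin in a disconnected set.\qed

\section{Level Sets}\label{s:level}
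The level sets that we need may fail to be contractible. We show instead that each can be contracted near a larger one, and that this is enough for a Borsuk--Ulam argument.

\begin{df}
For nonempty compact sets $A\subseteq B$ in $\R^n$, write $A\prec B$ if, for every open $W\supseteq B$, the inclusion $A\to W$ is homotopic to a constant map.
\end{df}

Let $\Delta$ be the unit simplex in $\R^m$ and $\Gamma$ its relative boundary, a sphere of dimension $m-2$. The next lemma combines graph approximation of filtered set-valued maps \cite{SB} with the Borsuk--Ulam route to Radon's theorem \cite{BB}. Both ideas are known, and we include the proof for completeness.

\begin{lem}\label{l:BU}
Let $m\geq n+2$. Let $S_0,\ldots,S_{m-2}:\Gamma\rightrightarrows\R^n$ have compact graphs and nonempty values, with $S_k(\mu)\prec S_{k+1}(\mu)$ for all $k<m-2$ and $\mu\in\Gamma$. Then every $\lambda\in\Delta\setminus\Gamma$ lies on an open segment joining two points $\mu,\nu\in\Gamma$ with $S_{m-2}(\mu)\cap S_{m-2}(\nu)\neq\emptyset$.
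\end{lem}
\noindent\textbf{Proof:} Give $\Gamma\times\R^n$ the maximum of the two distances. We prove the following by induction on $k$. For each $\epsilon>0$, every sufficiently fine triangulation of $\Gamma$ admits a continuous map $z$ on its $k$-skeleton with $\dist((\mu,z(\mu)),\gph S_k)<\epsilon$. The case $k=0$ is clear.

Assume the claim for $k$, and let $W_\mu$ be the open $\epsilon$-neighborhood of $S_{k+1}(\mu)$. Take a null-homotopy of $S_k(\mu)$ in $W_\mu$. By Tietze's theorem it extends to a homotopy of $\R^n$ from the identity to a constant. By compactness, the extension contracts some open $V_\mu\supseteq S_k(\mu)$ within $W_\mu$. Since $\gph S_k$ is compact, there is $\delta_\mu\in(0,\epsilon/2)$ such that
$$|\mu'-\mu|<2\delta_\mu\ \text{ and }\ \dist((\mu',z),\gph S_k)<\delta_\mu\quad\Rightarrow\quad z\in V_\mu.$$
Cover $\Gamma$ by finitely many balls $B(\mu,\delta_\mu)$, and let $\delta$ be their least radius. Take a triangulation of mesh less than $\delta$ that admits a map $z$ on its $k$-skeleton with error less than $\delta$. Each $(k+1)$-simplex lies in one of the balls $B(\mu,2\delta_\mu)$, so $z$ maps its boundary into $V_\mu$. Hence $z$ extends over the simplex with values in $W_\mu$. This proves the claim for $k+1$.

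For $k=m-2$ we obtain a continuous map $z:\Gamma\to\R^n$. Radial projection from $\lambda$ identifies $\Gamma$ with a round sphere of dimension at least $n$. By the Borsuk--Ulam theorem, $z(\mu)=z(\nu)$ for the endpoints of some chord through $\lambda$. Now let $\epsilon\to0$ and use compactness.\qed\medskip

The next lemma is where \eqref{N} enters. For a function $g$ on a closed ball $X$ centred at $0$, write
$$L_g(r)=\{y\in X:g(y)+\tfrac r2|y|^2\leq0\}.$$
We deform this set while lowering both $r$ and the parameter of a Moreau envelope. Where the proximal point is unique, we can descend by moving toward it. Where it is not, the subgradients must be large, and lowering the parameters produces the descent. The choice of stopping time is in the spirit of Struwe's monotonicity trick \cite{Str}.

\begin{lem}\label{l:def}
Let $\omega$ satisfy \eqref{N}, let $X$ have radius $\rho$, and let $H>0$. Suppose that $r_0>\omega(0)$ and $r_0\rho^2>2(H+1)$. Then there is $r_1>r_0$ with the following property. If $g:X\to[-H,\infty]$ is lsc, is $\omega$-prox-regular on the interior of $X$, and has $L_g(r_1)\neq\emptyset$, then $L_g(r_1)\prec L_g(r_0)$.
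\end{lem}
\noindent\textbf{Proof:} Put $\theta(s)=\frac12\omega^{-1}(s)$ for $s>\omega(0)$. For $a>\omega(0)$, Fubini's theorem and \eqref{N} give
$$\int_a^\infty\frac{\omega^{-1}(s)^2}{s^2}\,ds=\int_0^\infty\frac{2t}{\max\{a,\omega(t)\}}\,dt=\infty.$$
Set $T=2H+1$. The equation $\int_a^{\sigma_a(\tau)}\theta(s)^2/(2s^2)\,ds=T-\tau$ therefore defines a decreasing $\mathcal C^1$ function $\sigma_a$ on $[0,T]$, with
$$\sigma_a(T)=a,\qquad\sigma_a'=-2\sigma_a^2/\theta(\sigma_a)^2.$$
Let $r=\sigma_{r_0}$ and $r_1=r(0)$. These do not depend on $g$.

Now take $g$ as in the statement and an open set $W\supseteq L_g(r_0)$. By lower semicontinuity and compactness, there are $\eta_0\in(0,1)$ and $s_0>\omega(0)$ such that
$$y\in X,\quad g(y)+\tfrac{r_0}2|y|^2+\tfrac{s_0}2|y-z|^2\leq\eta_0\quad\Rightarrow\quad z\in W.$$
Let $s=\sigma_{s_0}$, and define
$$\psi(y,z,\tau)=g(y)+\tfrac{r(\tau)}2|y|^2+\tfrac{s(\tau)}2|y-z|^2,$$
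$$E(z,\tau)=\min_{y\in X}\psi(y,z,\tau),\qquad e(\tau)=\min_zE(z,\tau)=\min_{y\in X}\big(g(y)+\tfrac{r(\tau)}2|y|^2\big).$$
Let $Y(z,\tau)$ be the set of minimizers defining $E(z,\tau)$. The functions $E$ and $e$ are continuous, $Y$ has closed graph, and $-H\leq e\leq0$. Also, $E(z,\tau)\leq\eta_0$ implies $z\in W$. Writing $r,s$ for $r(\tau),s(\tau)$, we have
\begin{equation}\label{dt}
\partial_\tau\psi=-\Big(\frac{r|y|}{\theta(r)}\Big)^2-\Big(\frac{s|y-z|}{\theta(s)}\Big)^2.
\end{equation}

\emph{Step 1: uniqueness.} Suppose that $E(z,\tau)\leq1$ and that some $y\in Y(z,\tau)$ has $\partial_\tau\psi>-1$. We claim that $Y(z,\tau)=\{y\}$. If in addition $y=z$, we claim that $z$ is the only minimizer of $g+\frac r2|\cdot|^2$, so that $E(z,\tau)=e(\tau)$.

All the minimizers concerned are interior to $X$, since $r_0\rho^2>2(H+1)$. Hence $u=-ry-s(y-z)\in\partial g(y)$. By \eqref{dt},
$$|u|<\theta(r)+\theta(s)\leq\omega^{-1}(\max\{r,s\}),$$
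so $\omega(|u|)<r+s$. For interior points $y'\neq y$, inequality \eqref{om} gives
$$\psi(y',z,\tau)-\psi(y,z,\tau)\geq\tfrac12\big(r+s-\omega(|u|)\big)|y'-y|^2>0.$$
If $y=z$, then $|u|<\theta(r)$, so $\omega(|u|)<r$. The same computation then applies without the term in $s$.

\emph{Step 2: a stopping time.} Let $b$ be the maximum of $e(\tau)+\tau/2$ on $[0,T]$, attained at $\tau^*$. Since $b\geq-H+T/2>0\geq e(0)$, we have $\tau^*>0$. For $\tau<\tau^*$, let $y_\tau$ minimize $g+\frac{r(\tau)}2|\cdot|^2$. Then
$$\tfrac12\big(r(\tau)-r(\tau^*)\big)|y_\tau|^2\leq e(\tau)-e(\tau^*)\leq\tfrac12(\tau^*-\tau).$$
A cluster point $y^*$ of $y_\tau$ as $\tau\uparrow\tau^*$ minimizes $g+\frac{r(\tau^*)}2|\cdot|^2$, so $y^*\in Y(y^*,\tau^*)$. Dividing the last display by $\tau^*-\tau$ shows that $\partial_\tau\psi(y^*,y^*,\tau^*)\geq-\frac12$. By Step 1, $y^*$ is the only minimizer of $g+\frac{r(\tau^*)}2|\cdot|^2$, and hence of $E(\cdot,\tau^*)$. As $y^*\in W$, we can fix $\eta\in(0,\eta_0]$ such that
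\begin{equation}\label{ball}
\{z:E(z,\tau^*)\leq e(\tau^*)+\eta\}\ \text{ lies in a ball contained in }W.
\end{equation}

\emph{Step 3: the flow.} The set $K=\{(z,\tau):e(\tau)+\eta\leq E(z,\tau)\leq1\}$ is compact. At each point of $K$ there is a vector $\xi$ with
\begin{equation}\label{desc}
\partial_\tau\psi(y,z,\tau)+s\langle z-y,\xi\rangle<-\tfrac12\quad\text{for all }y\in Y(z,\tau).
\end{equation}
Indeed, if $\partial_\tau\psi\leq-1$ on $Y(z,\tau)$, take $\xi=0$. Otherwise Step 1 gives $Y(z,\tau)=\{y\}$ with $y\neq z$, and we take $\xi=(y-z)/(s|y-z|^2)$.

Condition \eqref{desc} is convex in $\xi$. It persists at nearby points $(z,\tau)$, because $Y$ has closed graph and values in $X$. A partition of unity therefore gives a smooth, compactly supported field $\xi(z,\tau)$ that satisfies \eqref{desc} on $K$.

Solve $z'=\xi(z,\tau)$ with $z(0)\in L_g(r_1)$, and put $\phi(\tau)=E(z(\tau),\tau)$. Then $\phi(0)\leq0$. Comparison with a fixed $y\in Y(z(\tau),\tau)$ shows that the upper right derivative of $\phi$ is less than $-\frac12$ whenever $(z(\tau),\tau)\in K$ and $\tau<T$.

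If $\phi(\tau)=\eta$, then $(z(\tau),\tau)\in K$. So $\phi$ never exceeds $\eta$, and the trajectory stays in $W$. If $\phi(\tau)+\tau/2=b+\eta$, then $\phi(\tau)\geq e(\tau)+\eta$, and again $(z(\tau),\tau)\in K$. So $\phi(\tau)+\tau/2$ never exceeds $b+\eta$. In particular $\phi(\tau^*)\leq e(\tau^*)+\eta$. Thus the flow on $[0,\tau^*]$ moves $L_g(r_1)$ within $W$ into the ball of \eqref{ball}, where it can be contracted linearly.\qed

\section{Weighted Sums and Maxima}\label{s:main}
We can now prove the upper bound. No constraint qualification is assumed, and the index set carries no topology.

\begin{thm}\label{t:main}
Let $\omega$ be a modulus satisfying \eqref{N}, and let $(f_i)_{i\in I}$ be a nonempty family of lsc functions on an open set $U\subseteq\R^n$.
\begin{itemize}
\item[a)] If every maximum of at most $n+1$ of the $f_i$ is $\omega$-prox-regular on $U$, then so is $\sup_if_i$.
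\item[b)] Let $I$ be finite, or let $I$ be countable and the $f_i$ have a common lower bound. If every convex combination of at most $n+1$ of the $f_i$ is $\omega$-prox-regular on $U$, then so is $\sum_i\lambda_if_i$ whenever $\lambda_i\geq0$ and $\sum_i\lambda_i=1$.
\end{itemize}
\end{thm}
\noindent\textbf{Proof:} First let $I=\{1,\ldots,m\}$. For $\mu\in\Delta$, put
$$f_\mu=\max_{i:\,\mu_i>0}f_i\ \text{ in case a)},\qquad f_\mu=\sum_i\mu_if_i\ \text{ in case b)}.$$
In both cases $f_\mu(y)$ is lsc in $(\mu,y)$. By induction on $m$, we may assume that $m\geq n+2$ and that $f_\mu$ is $\omega$-prox-regular for all $\mu\in\Gamma$.

Fix $\lambda\in\Delta\setminus\Gamma$. Suppose that \eqref{om} fails for $f_\lambda$ at some $x,x'$ and some proximal subgradient $v$. Translate so that $x=0$. Subtract from each $f_i$ the constant $f_\lambda(0)$ in case a), and $f_i(0)$ in case b). Then $f_\lambda(0)=0$ and $f_\mu(0)\leq0$ for all $\mu$. There are a closed ball $X\subset U$ centred at $0$ and a number $r_0$ such that
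\begin{equation}\label{prox}
f_\lambda(y)-\langle v,y\rangle+\tfrac{r_0}2|y|^2\geq0\quad\text{for all }y\in X.
\end{equation}
All the values $f_i(x')$ are finite, since $f_\lambda(x')$ is. Define
$$d_\mu=f_\mu(x')-\langle v,x'\rangle+\tfrac12\omega(|v|)|x'|^2,\qquad\delta=-\tfrac12d_\lambda>0.$$
Let $c_\mu=\delta$ in case a), and $c_\mu=-d_\mu-\delta$ in case b). In both cases $c_\mu$ is affine in $\mu$, $c_\lambda=\delta$, and
\begin{equation}\label{cd}
c_\mu>0\quad\Rightarrow\quad d_\mu<-\delta.
\end{equation}
In case a), this holds because $d_\mu\leq d_\lambda$. For a number $\kappa\in(0,1]$ to be chosen, define on $X$
$$g_\mu=f_\mu-\langle v,\cdot\rangle+\kappa c_\mu.$$
These functions have a lower bound $-H<0$ independent of $\mu$ and $\kappa$. For $\mu\in\Gamma$ they have the modulus $\omega(\cdot+|v|)$, which satisfies \eqref{N}. Enlarge $r_0$ so that Lemma \ref{l:def} applies. Repeated use of that lemma gives numbers $r_0<r_1<\cdots<r_{m-2}=R$, independent of $\mu$ and $\kappa$.

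We claim that, for small $\kappa$, the set $L_{g_\mu}(R)$ is nonempty for every $\mu\in\Gamma$. Put
$$V(\mu)=\min_X\big(f_\mu-\langle v,\cdot\rangle+\tfrac R2|\cdot|^2\big)\leq0.$$
We need $V(\mu)+\kappa c_\mu\leq0$. By \eqref{cd} and the boundedness of $c_\mu$, it suffices to bound $V$ away from $0$ on $\{\mu\in\Gamma:d_\mu<-\delta\}$.

Suppose instead that $V(\mu_k)\to0$ along a sequence in this set. Let $y_k$ minimize $f_{\mu_k}-\langle v,\cdot\rangle+R|\cdot|^2$ on $X$. Then
$$V(\mu_k)+\tfrac R2|y_k|^2\leq f_{\mu_k}(y_k)-\langle v,y_k\rangle+R|y_k|^2\leq0.$$
Hence $y_k\to0$ and $f_{\mu_k}(y_k)\to0$. For large $k$ we have $v-2Ry_k\in\partial f_{\mu_k}(y_k)$. Applying \eqref{om} to $f_{\mu_k}$ at $y_k$ and $x'$ gives $\liminf d_{\mu_k}\geq0$. This contradiction proves the claim.

Fix such a $\kappa$. The mappings $S_k(\mu)=L_{g_\mu}(r_{m-2-k})$ have compact graphs and nonempty values, and $S_k(\mu)\prec S_{k+1}(\mu)$ by Lemma \ref{l:def}. Lemma \ref{l:BU} gives a chord $(\mu,\nu)$ through $\lambda$ and a point $y\in L_{g_\mu}(r_0)\cap L_{g_\nu}(r_0)$. In case a), $g_\lambda=\max\{g_\mu,g_\nu\}$. In case b), $g_\lambda$ is a convex combination of $g_\mu$ and $g_\nu$. Either way $y\in L_{g_\lambda}(r_0)$, that is,
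$$f_\lambda(y)-\langle v,y\rangle+\tfrac{r_0}2|y|^2\leq-\kappa\delta<0.$$
This contradicts \eqref{prox}, and settles the finite case.

For infinite $I$, part a) now follows from Lemma \ref{l:dir}. In part b) we may assume that $I=\mathbb N$, $\lambda_1>0$ and $f_i\geq0$. Let $\ell_k=\lambda_1+\cdots+\lambda_k$. The $k$th partial sum has modulus $\ell_k\omega(\cdot/\ell_k)$, which is at most $\omega(\cdot/\ell_j)$ when $k\geq j$. By Lemma \ref{l:dir}, the full sum has modulus $\omega(\cdot/\ell_j)$ for every $j$. Let $j\to\infty$.\qed\medskip

Since the modulus is preserved, we obtain explicit para-prox-regularity parameters. They do not depend on the size of the family.

\begin{cor}
Let $\omega$ satisfy \eqref{N}, and let $B(\bar x,\epsilon)\subseteq U$.
\begin{itemize}
\item[a)] Let $\Lambda$ be a set of positive weight vectors $(\lambda_i)_{i\in I}$, with any metric for which the coordinates are continuous. Suppose that $\max_{j\in J}\lambda_jf_j$ is $\omega$-prox-regular on $U$ for all $\lambda\in\Lambda$ and $1\leq|J|\leq n+1$. Then $f(x,\lambda)=\sup_i\lambda_if_i(x)$ is para-prox-regular relative to $\Lambda$ at $(\bar x,\bar\lambda)$, for every $\bar\lambda\in\Lambda$ and $\bar v\in\partial_xf(\bar x,\bar\lambda)$, with parameters $\epsilon$ and $r=\omega(|\bar v|+\epsilon)$.
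\item[b)] Assume the hypotheses of Theorem \ref{t:main} b), and let $\bar\lambda\in\ell^1_+(I)$, $\|\bar\lambda\|_1=1$ and $\epsilon\leq\frac12$. Then $f(x,\lambda)=\sum_i\lambda_if_i(x)$ is para-prox-regular relative to $\ell^1_+(I)$ at $(\bar x,\bar\lambda)$, for every $\bar v\in\partial_xf(\bar x,\bar\lambda)$, with parameters $\epsilon$ and $r=\frac32\omega(2|\bar v|+2\epsilon)$.
\end{itemize}
\end{cor}
\noindent\textbf{Proof:} Both functions are jointly lsc, the second by Fatou's lemma. Apply Theorem \ref{t:main} for each fixed $\lambda$. In b), the function $f(\cdot,\lambda)$ has modulus $c\,\omega(\cdot/c)$, where $c=\|\lambda\|_1\in(\frac12,\frac32)$.\qed\medskip

For sets, one member can be saved by letting a ball play its role. The argument is a variant of Helly's topological theorem \cite{Hel}.

\begin{cor}\label{c:set}
Let $(A_i)_{i\in I}$ be closed subsets of $\R^n$. If every intersection of at most $n$ of them has reach at least $R>0$, then so does $\bigcap_iA_i$. For $n\geq2$, the number $n$ cannot be lowered.
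\end{cor}
\noindent\textbf{Proof:} By Theorem \ref{t:main} a) with $\omega(t)=t/R$, it suffices to treat $A=A_1\cap\cdots\cap A_{n+1}$. Let $v$ be a unit proximal normal to $A$ at $x$. Choose $t\in(0,R/2)$ such that the open ball $B(x+tv,t)$ misses $A$. Let $A_0$ be a concentric closed ball of smaller radius, and let $X$ be the closed ball of radius $2t$ about $x$. Note that $A_0\subset X$.

Suppose that $A_0$ meets every intersection of $n$ of the sets $A_1,\ldots,A_{n+1}$. On the boundary $\Gamma$ of the simplex with vertices $0,\ldots,n+1$, define $S(\mu)=\{x\}$ if the support of $\mu$ is $\{1,\ldots,n+1\}$, and
$$S(\mu)=X\cap\bigcap_{i:\,\mu_i>0}A_i$$
otherwise. Each value is nonempty. It is also contractible, being the intersection of a set of reach at least $R$ with a ball of radius less than $R$. The graph is compact, since $S(\mu')\subseteq S(\mu)$ for $\mu'\in\Gamma$ near $\mu$. Lemma \ref{l:BU}, with every $S_k=S$, gives a point of $A_0\cap A$. This is impossible.

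So $A_0$ misses one of the finitely many $n$-fold intersections. Letting its radius increase to $t$, we find one such intersection $A'$ that misses $B(x+tv,t)$. Then $v$ is a proximal normal to $A'$ at $x$. Hence $\langle v,x'-x\rangle\leq|x'-x|^2/(2R)$ for all $x'\in A'$, and in particular for all $x'\in A$. Optimality follows from Example \ref{e:set}.\qed

\section{Beyond the Nagumo Condition}\label{s:sharp}
When \eqref{N} fails, a function can descend steeply enough to let its domain branch, and still remain finite. We use this to build families in which every member is needed to create an isolated point of the common domain.

Fix $m\geq2$. In the plane, use the auxiliary coordinates $u=x_1+x_2-1$ and $w=1-x_1+x_2$. Let $\beta(w)=1-\sqrt{1-w^2}$, so that $0\leq\beta(w)\leq w$ on $[0,1]$. Define
$$M=\{x:x_2\geq\max\{x_1,0\}\},\qquad T_j=\Big\{x:0\leq w\leq1,\ \Big|u-\frac{jw}m\Big|\leq\frac{\beta(w)}{3m}\Big\}$$
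for $j=1,\ldots,m$. Call the sets $4^{-k}T_j$, $k\geq0$, \emph{horns}. The $m$ horns with a given $k$ join the point $p_k=(4^{-k},0)$ to the convex cone $M$. On these horns,
\begin{equation}\label{strip}
4^{-k}\leq x_1+x_2\leq\tfrac734^{-k},\qquad0\leq x_2\leq\tfrac764^{-k}.
\end{equation}
Two distinct horns can meet only at a point $p_k$. For nonempty $J\subseteq\{1,\ldots,m\}$, consider the closed set
$$D_J=M\cup\bigcup_{k\geq0}\bigcup_{j\in J}4^{-k}T_j.$$

\begin{lem}\label{l:horn}
There is $C>0$ such that each $D=D_J$ has the following properties.
\begin{itemize}
\item[a)] Every $x\in D$ is the endpoint of a ray in $D$ whose unit direction $\xi$ has $\xi_2\geq\frac12$.
\item[b)] If $x\in D$, $x_2>0$ and $\zeta$ is a regular normal to $D$ at $x$, then
$$\langle\zeta,x'-x\rangle\leq\frac{C|\zeta|}{x_2}|x'-x|^2\quad\text{for all }x'\in D.$$
\end{itemize}
\end{lem}
\noindent\textbf{Proof:} a) In $M$, use the vertical ray. In $T_j$, move $(u,w)$ in the direction $(j/m,1)$. The ray stays in $T_j$ until it enters $M$, since $\beta$ is increasing. Its direction in the original coordinates is a positive multiple of $(j/m-1,\,j/m+1)$. The other horns follow by scaling.

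b) In the $(u,w)$-plane, let
$$Q=\{w\geq1\}\cup\{0\leq w\leq1,\ |u|\leq\beta(w)\}.$$
Away from the origin, the boundary of $Q$ is a $\mathcal C^1$ curve made of two unit quarter circles and two rays. Each of its points there is touched by an open unit disc that misses $Q$, centred at some $(c,0)$ with $|c|\geq1$. The set $Q_j=\{x:x_2\geq x_1\}\cup T_j$ is the image of $Q$ under an affine bijection. So, for some $C_0$, the regular normals to $4^{-k}Q_j$ at points $x\neq p_k$ satisfy
$$\langle\zeta,x'-x\rangle\leq4^kC_0|\zeta||x'-x|^2\quad\text{for all }x'\in4^{-k}Q_j.$$

There is $c>0$ such that a point $y$ of one horn is at distance at least $cy_2$ from every other horn. For different $k$ this follows from \eqref{strip}. For equal $k$, the horns lie in closed sectors that share only their vertex $p_k$, and $|y-p_k|\geq y_2$. Hence, for some fixed $\kappa\in(0,\frac12)$, each disc $B(x,\kappa x_2)$ meets at most one horn.

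In this disc, $D$ coincides either with the convex set $M$, or with a set $4^{-k}Q_j$ whose horn meets the disc. In the second case \eqref{strip} gives $4^k\leq7/(3x_2)$. This proves b) for $x'$ in the disc. For the remaining $x'$, use $|x'-x|\leq|x'-x|^2/(\kappa x_2)$.\qed

\begin{thm}\label{t:sharp}
Let $n\geq2$ and $m\geq2$, and let $\omega$ be a modulus for which \eqref{N} fails. There are functions $f_1,\ldots,f_m:\R^n\to\R\cup\{\infty\}$, each continuous relative to its closed domain, with the following properties.
\begin{itemize}
\item[a)] For every nonempty proper subfamily, the maximum and all convex combinations are $\omega$-prox-regular on $\R^n$.
\item[b)] For all positive weights, $\sum_{i=1}^m\lambda_if_i$ and $\max_{i\leq m}\lambda_if_i$ have subgradients at $0$, and are prox-regular at $0$ for none of them.
\end{itemize}
\end{thm}
\noindent\textbf{Proof:} It suffices to treat $n=2$ and then let the functions be constant in the other variables. For $t>0$, put
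$$\chi(t)=\frac1{t^2}+2\int_{t/2}^\infty\frac{ds}{\omega(s)}.$$
Since \eqref{N} fails, $\chi$ is a decreasing homeomorphism of $(0,\infty)$, and it is integrable at infinity by Fubini's theorem. Hence $\chi^{-1}$ is integrable at $0$. Also $\chi(t)\geq t/\omega(t)$. With $C$ as in Lemma \ref{l:horn}, define
$$h(a)=2\int_0^a\chi^{-1}\Big(\frac s{6C}\Big)\,ds,\qquad a\geq0.$$
This function is continuous, concave and nonnegative, with $h(0)=0$ and $h'(0+)=\infty$.

Let $F_J(x)=-h(x_2)$ on $D_J$, and $F_J=\infty$ elsewhere. We show that $F_J$ is $\omega$-prox-regular. Let $v$ be a regular subgradient at $x$. Testing along the ray of Lemma \ref{l:horn} a) shows that $x_2>0$ and
$$|v|\geq\tfrac12h'(x_2)=\chi^{-1}\Big(\frac{x_2}{6C}\Big).$$
Consequently
$$\frac{|v|}{\omega(|v|)}\leq\chi(|v|)\leq\frac{x_2}{6C}.$$
The vector $\zeta=v+(0,h'(x_2))$ is a regular normal to $D_J$ at $x$, and $|\zeta|\leq3|v|$. For $x'\in D_J$, concavity of $h$ and Lemma \ref{l:horn} b) give
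\begin{align*}
F_J(x')-F_J(x)&\geq\langle v-\zeta,x'-x\rangle\geq\langle v,x'-x\rangle-\frac{3C|v|}{x_2}|x'-x|^2\\
&\geq\langle v,x'-x\rangle-\frac{\omega(|v|)}2|x'-x|^2.
\end{align*}

Now let $f_i=F_{\{1,\ldots,m\}\setminus\{i\}}$. Take a nonempty proper subfamily, and let $J$ be the set of indices that it omits. Its common domain is $D_J$. So its maximum, and each of its convex combinations with positive coefficients, equals $F_J$. This proves a).

The common domain of all $m$ functions is $M\cup\{p_k:k\geq0\}$. Let $f$ be either function in b). On this domain $f(x)=-c\,h(x_2)$, where $c=\sum_i\lambda_i$ or $c=\min_i\lambda_i$. Each $p_k$ is isolated in the domain, so every vector is a regular subgradient there. Since $p_k\to0$ and $f(p_k)=f(0)$, we have $\partial f(0)=\R^2$. On the other hand, $f(0,a)/a=-c\,h(a)/a\to-\infty$ as $a\downarrow0$. Thus $f$ has no proximal subgradient at $0$, and is not prox-regular there for any vector.\qed\medskip

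In this example, every weighted sum or weighted maximum of a proper subfamily, with positive weights, is a positive multiple of one function $F_J$. It is therefore para-prox-regular at all positive weights. So the failure in b) cannot be detected by varying the weights within proper subfamilies.

Combining Theorems \ref{t:main} and \ref{t:sharp} with Examples \ref{e:sum} and \ref{e:max} gives the following dichotomy.

\begin{cor}
Let $n\geq2$ and let $\omega$ be a modulus. Each of the Helly numbers, for sums and for maxima, is finite if and only if \eqref{N} holds. In that case the number for sums is $n+1$. The number for maxima is at most $n+1$, with equality if $\omega(t)/t$ is unbounded as $t\to\infty$.
\end{cor}

\section{Open Questions}\label{s:open}
Two questions remain. First, we have not determined the exact Helly number for maxima of general functions when $\omega$ grows at most linearly. Corollary \ref{c:set} settles only the case of indicator functions with $\omega(t)=t/R$. Second, the functions in Theorem \ref{t:sharp} take the value $\infty$. We do not know whether weighted sums of finite-valued continuous functions have a finite Helly number for every modulus.

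\begin{thebibliography}{99}
\bibitem{ANT} S. Adly, F. Nacry and L. Thibault, Preservation of prox-regularity of sets with applications to constrained optimization, \emph{SIAM J. Optim.} 26 (2016), 448--473.
\bibitem{BB} E. G. Bajm\'oczy and I. B\'ar\'any, On a common generalization of Borsuk's and Radon's theorem, \emph{Acta Math. Acad. Sci. Hungar.} 34 (1979), 347--350.
\bibitem{DMT} M. Degiovanni, A. Marino and M. Tosques, Evolution equations with lack of convexity, \emph{Nonlinear Anal.} 9 (1985), 1401--1443.
\bibitem{Fed} H. Federer, Curvature measures, \emph{Trans. Amer. Math. Soc.} 93 (1959), 418--491.
\bibitem{HP} W. Hare and C. Planiden, Parametrically prox-regular functions, \emph{J. Convex Anal.} 21 (2014), 901--923; arXiv:1909.06909.
\bibitem{Hel} E. Helly, \"Uber Systeme von abgeschlossenen Mengen mit gemeinschaftlichen Punkten, \emph{Monatsh. Math. Phys.} 37 (1930), 281--302.
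\bibitem{Lev} V. L. Levin, Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, \emph{Math. USSR-Sb.} 8 (1969), 235--247.
\bibitem{LPR} A. B. Levy, R. A. Poliquin and R. T. Rockafellar, Stability of locally optimal solutions, \emph{SIAM J. Optim.} 10 (2000), 580--604.
\bibitem{Nag} M. Nagumo, \"Uber die Differentialgleichung $y''=f(x,y,y')$, \emph{Proc. Phys.-Math. Soc. Japan} 19 (1937), 861--866.
\bibitem{Pol} R. A. Poliquin, Integration of subdifferentials of nonconvex functions, \emph{Nonlinear Anal.} 17 (1991), 385--398.
\bibitem{PR96} R. A. Poliquin and R. T. Rockafellar, Prox-regular functions in variational analysis, \emph{Trans. Amer. Math. Soc.} 348 (1996), 1805--1838.
\bibitem{PR10} R. A. Poliquin and R. T. Rockafellar, A calculus of prox-regularity, \emph{J. Convex Anal.} 17 (2010), 203--210.
\bibitem{PRT} R. A. Poliquin, R. T. Rockafellar and L. Thibault, Local differentiability of distance functions, \emph{Trans. Amer. Math. Soc.} 352 (2000), 5231--5249.
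\bibitem{RZ} M. Rmoutil and L. Zaj\'{\i}\v{c}ek, Some remarks on prox-regular sets in Hilbert spaces, arXiv:2612.16616 (2026).
\bibitem{RW} R. T. Rockafellar and R. J-B Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{SB} E. V. Shchepin and N. B. Brodsky, Selections of filtered multivalued mappings, \emph{Proc. Steklov Inst. Math.} 212 (1996).
\bibitem{Str} M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, \emph{Acta Math.} 160 (1988), 19--64.
\end{thebibliography}
\end{document}
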